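# A sparse grid density estimator with optimal convergence for mixed derivatives in any rearrangement invariant space

Claude

*Autonomous unpublished manuscript*

## Abstract

Roberts and Bolt bounded the $L^2$ error of a sparse grid density estimator by $O(n^{-2/5}(\log n)^d)$, for $n$ data points from a density on the $d$ dimensional cube with square integrable second mixed derivatives. For fixed integers $d\ge2$ and $r\ge1$, we determine the exact order of the minimax $L^2$ error when the mixed derivatives up to order $r$ are bounded in an arbitrary rearrangement invariant space. One nonlinear sparse grid estimator, depending only on $d$, $r$ and $n$, attains this order for all such spaces at once. It uses one pass through the data and $O(n(\log n)^d)$ operations. The optimal rate for square integrable derivatives persists if and only if the space embeds in $L(\log L)^{1/2}$. For $r=2$ the error is $O(n^{-2/5}(\log n)^{(4d-3)/10})$ even when the derivatives are only finite measures.

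## Contents

1. Introduction
2. Sparse grid function spaces
3. Estimation of probability density functions
   - 3.1 Proof of the error estimate
   - 3.2 The empirical error
   - 3.3 The operation count
   - 3.4 The lower bound
   - 3.5 Weighted series estimators

References

## 1 Introduction

A histogram of mesh size $h$ in $d$ dimensions has $h^{-d}$ bins, whereas a sparse grid has only $O(h^{-1}|\log h|^{d-1})$ unknowns. Roberts and Bolt [16] exploited this by projecting the empirical distribution of $n$ data points onto a piecewise linear sparse grid space. They outlined a proof that the expected $L^2$ error is $O(n^{-2/5}(\log n)^d)$ for densities in $H^2_{\rm mix}$. This hypothesis excludes even a product of triangular densities, whose second derivatives contain singular measures. We ask how much integrability of the derivatives is really needed, and whether the best possible error can be reached with work nearly linear in $n$.

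For $H^2_{\rm mix}$ itself the optimal order is known to be $n^{-2/5}(\log n)^{2(d-1)/5}$; see Neumann [14] and Lin [12] for white noise and regression models. Akakpo [1] estimates densities of mixed smoothness in nearly linear time by selecting tensor product wavelets. That method is optimal up to a constant or a logarithmic factor, depending on the class. For derivatives that are measures, Fang, Guntuboyina and Sen [10] and Ki, Fang and Guntuboyina [11] analyse regression by a lasso with up to order $n^d$ unknowns. Their upper and lower bounds have different powers of $\log n$.

Recently Bilyk, Neumayer and Ullrich [5] solved the small ball problem for the Brownian sheet. They matched the entropy upper bound of Dunker et al. [9], who had also treated certain Orlicz norms. Malykhin and Temlyakov [13] deduced the entropy of periodic classes with a mixed derivative in $L^1$. Entropy determines minimax rates through the theory of Yang and Barron [18], so we do not count the rate exponents for derivatives in $L^q$, $1\le q\le\infty$, as new. That route, however, uses an exponentially large net of densities chosen for a known class.

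In this article the mixed derivatives up to an integer order $r$ lie in any rearrangement invariant space $Y$. For fixed $d\ge2$ we prove that the minimax error has exact order

$$
\Gamma_Y(n)^{1/(2r+1)}\left(\frac{(\log n)^{d-1}}{n}\right)^{r/(2r+1)},
$$

where $\Gamma_Y(n)$ is an explicit quantity between $1$ and $\sqrt{\log(en)}$. A single sparse grid estimator attains this order for every $Y$, without knowing $Y$ or any norm of the density. Once the empirical coefficients and some bin counts are assembled, it needs only $o(n)$ further operations. To our knowledge the formula is new, and the nearly linear cost is new already for $Y=L^1$.

The estimator adapts the sorted $\ell^1$ penalty of Bogdan et al. [6], with weights like those of Bellec, Lecué and Tsybakov [3]. The lower bound uses the Gaussian field and the count of dyadic boxes from [5]. We do not track the dependence of constants on $d$.

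## 2 Sparse grid function spaces

This section introduces the smoothness classes, the basis, and a grouping of the basis into blocks. Fix integers $d\ge2$ and $r\ge1$, and let $I^d=(0,1)^d$. Constants $C,c>0$ depend only on $d$ and $r$. In particular, they never depend on $Y$.

Let $Y$ be a rearrangement invariant Banach function space on $I^d$, normalised by $\|1\|_Y=1$. Write $f^*$ for the decreasing rearrangement of $|f|$ on $(0,1)$. A function on $(0,1)$ is given its $Y$ norm as a function of $x_1$. We use two standard facts from Bennett and Sharpley [4, Chapters 2 and 3]. First, $\|f\|_{L^1}\le\|f\|_Y\le\|f\|_{L^\infty}$. Second, a linear operator of norm at most $C$ on both $L^1$ and $L^\infty$ has norm at most $C$ on $Y$. Thus averaging over a partition does not increase the norm.

Define

$$
\|u\|_{r,Y}=\max_{|\alpha|_\infty\le r}\|D^\alpha u\|_Y .
$$

When $Y=L^1$ we also allow the derivatives to be finite measures on $I^d$, with the total variation norm. The choice $Y=L^2$ gives $H^r_{\rm mix}$. Applying $|u(x)|\le\int|u|+\int|u'|$ in each variable shows that a probability density $p$ satisfies

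$$
1\le\|p\|_{r,Y},\qquad \|p\|_{L^\infty}\le2^d\|p\|_{r,Y}. \tag{1}
$$

The second inequality holds for any function.

The space $Y$ enters our rates only through

$$
\Gamma_Y(n)=\sup_{\|f\|_Y\le1}\int_0^1f^*(t)\,\omega_n(t)\,dt,
\qquad
\omega_n(t)=\sqrt{\log\frac{e}{\max(t,1/n)}} .
$$

This is nondecreasing in $n$, and

$$
1\le\Gamma_Y(n)\le\sqrt{\log(en)},\qquad \Gamma_Y(n^a)\le\sqrt a\,\Gamma_Y(n)\quad(a\ge1). \tag{2}
$$

**The basis.** We use the multiwavelets of Alpert [2], as in the sparse grid spaces of Wang et al. [17]. Let $\mathbb V_k$ consist of the piecewise polynomials of degree less than $r$ on the dyadic intervals of length $2^{-k}$. Dyadic intervals and boxes are taken half open. Put $\mathbb W_0=\mathbb V_0$ and $\mathbb W_k=\mathbb V_k\ominus\mathbb V_{k-1}$. Fix orthonormal bases of $\mathbb W_0$ and $\mathbb W_1$. Dilating and translating the latter gives an orthonormal basis of $\mathbb W_k$, with $r$ functions on each dyadic interval of length $2^{1-k}$.

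To a basis function $\psi$ of level $k\ge1$ attach

$$
\theta(x)=2^{rk}\int_x^1\frac{(y-x)^{r-1}}{(r-1)!}\,\psi(y)\,dy .
$$

Since $\psi$ has $r$ vanishing moments, $\theta$ is supported on the same interval and extends by zero to a $C^{r-1}$ function. Also $(-1)^r\theta^{(r)}=2^{rk}\psi$. At level zero put $\theta=\psi$.

Tensor products give an orthonormal basis $\psi_\lambda$ of $L^2(I^d)$, with continuous companions $\theta_\lambda$. Each $\lambda$ has a level $\mathbf k\in\mathbb N_0^d$, and we write $|\lambda|=|\mathbf k|=\sum_sk_s$. Both functions are supported on a dyadic box $Q_\lambda$ with sides $2^{-(k_s-1)_+}$, and

$$
|\psi_\lambda|+|\theta_\lambda|\le C2^{|\lambda|/2}\,\mathbf 1_{Q_\lambda}. \tag{3}
$$

A point belongs to $Q_\lambda$ for exactly $r^d$ indices of each level $\mathbf k$. The sparse grid space is

$$
\mathbb D_J=\operatorname{span}\{\psi_\lambda:|\lambda|\le J\}.
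$$

For $r=2$ it contains the continuous sparse grid space $\mathbb S_J$ of [16], and its dimension has the same order $J^{d-1}2^J$.

Let $\alpha(\lambda)$ have entries $r$ where $k_s\ge1$ and $0$ elsewhere. Integration by parts gives

$$
(u,\psi_\lambda)_{L^2}=2^{-r|\lambda|}\int\theta_\lambda\,D^{\alpha(\lambda)}u . \tag{4}
$$

For nonsmooth $u$, dilate slightly about the centre of the cube, mollify, and pass to the limit. This is valid for measures too, because $\theta_\lambda$ is bounded and continuous.

By (3) and (4), the absolute values of the coefficients of level $\mathbf k$ sum to at most $C2^{-(r-1/2)|\mathbf k|}\|u\|_{r,Y}$. Hence

$$
\|u-P_{\mathbb D_J}u\|_{L^2}^2\le C(J+1)^{d-1}2^{-(2r-1)J}\|u\|_{r,Y}^2, \tag{5}
$$

where $P$ denotes orthogonal projection.

**Blocks.** A full grid resolving all functions with $|\lambda|=m$ has $2^{dm}$ cells. We avoid it as follows. Round each entry of $\mathbf k$ up to a multiple of $1+\lfloor m/(8d)\rfloor$, and call the result $\boldsymbol\ell$. A *block* $\Lambda$ consists of all indices with the same $m$ and $\boldsymbol\ell$. For each $m$ there are at most $(8d+1)^d$ blocks. On a block $\alpha(\lambda)$ is constant, and $m\le|\boldsymbol\ell|\le9m/8$.

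The *cells* of a block are the dyadic boxes with sides $2^{-\ell_s}$. On each cell, all $\psi_\lambda$ and $\theta_\lambda$ with $\lambda\in\Lambda$ are polynomials of degree less than $2r$ in each variable. Divide each side of each cell into $2r$ equal parts, and let $Z$ be the set of centres of the resulting boxes. Put

$$
M=\#Z=(2r)^d2^{|\boldsymbol\ell|},\qquad N=2^m(m+1)^{d-1}.
$$

Give $\mathbb R^\Lambda$ the Euclidean norm $\|\cdot\|_2$. Give $\mathbb R^Z$ the inner product $(\nu,w)_Z=M^{-1}\sum_z\nu_zw_z$ and its norm $\|\cdot\|_Z$. Define

$$
T:\mathbb R^\Lambda\to\mathbb R^Z,\qquad (Tv)_z=\sum_{\lambda\in\Lambda}v_\lambda\theta_\lambda(z).
$$

Each row has at most $C(m+1)^{d-1}$ nonzero entries. From (3) and the Cauchy–Schwarz inequality,

$$
\#\Lambda\le CN,\qquad
\sum_{\lambda\in\Lambda}(\psi_\lambda^2+\theta_\lambda^2)\le CN,\qquad
\|Tv\|_Z^2\le C(m+1)^{d-1}\|v\|_2^2. \tag{6}
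$$

Write $\nu_{(1)}\ge\dots\ge\nu_{(M)}$ for the sorted absolute values of $\nu\in\mathbb R^Z$. The sorted $\ell^1$ norm is

$$
\|\nu\|_\omega=\frac1M\sum_{i=1}^M\nu_{(i)}\sqrt{\log(eM/i)} .
$$

Let $\|\cdot\|_*$ be its dual with respect to $(\cdot,\cdot)_Z$. The rearrangement inequality gives

$$
\|w\|_*\le\max_i\frac{w_{(i)}}{\sqrt{\log(eM/i)}} . \tag{7}
$$

Finally, let $\beta=((u,\psi_\lambda)_{L^2})_{\lambda\in\Lambda}$ and $R=\|u\|_{r,Y}$. We claim that some $\nu\in\mathbb R^Z$ satisfies

$$
\beta\cdot v=(\nu,Tv)_Z\ \text{ for all }v,\qquad
\|\nu\|_\omega\le C2^{-rm}\Gamma_Y(M)R,\qquad
\|\nu\|_Z^2\le C2^{-2rm}MR^2. \tag{8}
$$

Let $\mu=D^{\alpha(\lambda)}u$, and let $L_z$ be the Lagrange polynomial of the node $z$ on its cell, extended by zero. Then $\theta_\lambda=\sum_z\theta_\lambda(z)L_z$ everywhere, so (4) gives the identity with $\nu_z=2^{-rm}M\int L_z\,d\mu$.

Let $\bar\mu$ equal $|\mu|(Q)/|Q|$ on each cell $Q$. Then $|\nu_z|\le C2^{-rm}\bar\mu(z)$ and $\|\bar\mu\|_Y\le R$. Therefore $\|\nu\|_\omega\le C2^{-rm}\int_0^1\bar\mu^*\omega_M$, which gives the first bound. The second follows from $\|\nu\|_Z^2\le M(M^{-1}\sum_z|\nu_z|)^2$.

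## 3 Estimation of probability density functions

Let $X_1,\dots,X_n$, with $n\ge2$, be independent with density $p$ on $I^d$. Set

$$
J=\left\lfloor\frac{3\log_2n}{6r-2}\right\rfloor,
\qquad
\tilde\beta_\lambda=\frac1n\sum_{i=1}^n\psi_\lambda(X_i)\quad(|\lambda|\le J).
$$

The function $\sum\tilde\beta_\lambda\psi_\lambda$ is the projection estimator of [16] on the space $\mathbb D_J$. We estimate the noise in each block of its coefficients and subtract it.

For a given block, let $\hat B$ be the greatest height of the ordinary histogram on its cells. With a constant $A$, put

$$
\tau=A\sqrt{\hat BN/n},\qquad
K=\{w\in\mathbb R^Z:\|w\|_*\le\tau\},\qquad
\kappa=n^{1-1/(8r)}/M .
$$

**Problem 1** *For each block $\Lambda$ with $m\le J$, find $v\in\mathbb R^\Lambda$ which minimises*

$$
\Phi(v)=\|\tilde\beta-v\|_2^2+\kappa\min_{w\in K}\|Tv-w\|_Z^2
$$

*to within $1/n$. Let $\bar v$ be the projection of $v$ onto the Euclidean ball of radius $\tau$, and put $\hat\beta=\tilde\beta-\bar v$. The estimator is $\hat p=\sum_{|\lambda|\le J}\hat\beta_\lambda\psi_\lambda$.*

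This is the convex dual of a least squares fit of the vector $\nu$ in (8). The fit has a sorted $\ell^1$ penalty [6] and a ridge term, as in the elastic net [19]. The penalty thus acts on a discretised mixed derivative of the density.

Write

$$
\varepsilon_n(Y)=\Gamma_Y(n)^{1/(2r+1)}\left(\frac{(\log n)^{d-1}}{n}\right)^{r/(2r+1)}.
$$

**Theorem 1 (Error estimate)** *Let $d\ge2$ and $r\ge1$ be integers. There is a constant $A=A(d,r)$ such that the estimator of Problem 1 satisfies*

$$
\left(\mathbb E\|\hat p-p\|_{L^2}^2\right)^{1/2}\le C\,\varepsilon_n(Y)\,\|p\|_{r,Y}
$$

*for every $n\ge2$, every normalised rearrangement invariant space $Y$, and every density $p$ with $\|p\|_{r,Y}<\infty$. It can be computed with $o(n)$ storage, by one pass through the data costing $O(n(\log n)^d)$ operations, followed by $o(n)$ operations.*

No estimator achieves a smaller order, even if it is designed for one particular $Y$.

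**Theorem 2 (Lower bound)** *Let $d\ge2$ and $r\ge1$ be integers, let $R>1$, and let $n\ge n_0(d,r)$. For every normalised rearrangement invariant space $Y$ and every estimator $\tilde p$,*

$$
\sup_{\|p\|_{r,Y}\le R}\mathbb E\|\tilde p-p\|_{L^2}\ge c\min(R-1,1)\,\varepsilon_n(Y),
$$

*where the supremum is over probability densities on $I^d$.*

The Zygmund space $L(\log L)^a$ has norm proportional to $\int_0^1f^*(t)\log^a(e/t)\,dt$. By monotone convergence, $\Gamma_Y$ is bounded exactly when $Y$ embeds continuously in $L(\log L)^{1/2}$. The two theorems therefore give the following criterion.

**Corollary 3** *For fixed $d\ge2$, $r\ge1$ and $R>1$, the minimax $L^2$ error over densities with $\|p\|_{r,Y}\le R$ has the same order as for $Y=L^2$ if and only if $Y$ embeds in $L(\log L)^{1/2}$.*

The exponent $1/2$ depends on neither $d$ nor $r$. For $Y=L(\log L)^a$ with $0\le a\le1/2$, we have $\Gamma_Y(n)\asymp(\log n)^{1/2-a}$. Indeed $\omega_n(t)\le\log^{1/2-a}(en)\log^a(e/t)$, and the indicator of $(0,1/n)$ gives the reverse bound. In the piecewise linear case $r=2$, the exact orders are as follows.

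| Mixed derivatives in | Minimax error, attained by $\hat p$ |
|---|---|
| $L^q$ with $q>1$, or $L(\log L)^{1/2}$ | $n^{-2/5}(\log n)^{(4d-4)/10}$ |
| $L(\log L)^a$ with $0<a<1/2$ | $n^{-2/5}(\log n)^{(4d-3-2a)/10}$ |
| $L^1$, or finite measures | $n^{-2/5}(\log n)^{(4d-3)/10}$ |

Each is smaller than the bound $n^{-2/5}(\log n)^d$ given in [16] for $L^2$.

**Remark 4** The functions in the space $\mathbb S_J$ of [16] vanish on the boundary. If $r=2$ and $p$ also vanishes there, then $P_{\mathbb S_J}\hat p$ satisfies the bound of Theorem 1.

To see this, recall that the hierarchical coefficient of the hat function $\phi_{\mathbf k,\mathbf i}$ is $(-1)^d2^{-|\mathbf k|-d}\int\phi_{\mathbf k,\mathbf i}D^{(2,\dots,2)}p$; see [8]. This formula extends to measures in the same way as (4). The component of level $\mathbf k$ therefore has $L^2$ norm at most $C2^{-3|\mathbf k|/2}\|p\|_{2,Y}$. Summing over $|\mathbf k|>J$ gives

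$$
\|P_{\mathbb S_J}\hat p-p\|_{L^2}\le\|\hat p-p\|_{L^2}+Cn^{-9/20}(\log n)^{d-1}\|p\|_{2,Y}.
$$

### 3.1 Proof of the error estimate

Put $R=\|p\|_{r,Y}$ and $\Gamma=\Gamma_Y(n)$. Since $2^J\le n^{3/4}$, every block satisfies

$$
(m+1)^2N\le Cn,\qquad 2^{|\boldsymbol\ell|}\le n^{27/32},\qquad \Gamma_Y(M)\le C\Gamma. \tag{9}
$$

Fix a block, let $\beta$ be its vector of true coefficients, and put $\xi=\tilde\beta-\beta$. Consider the event

$$
\mathcal E=\{\|\xi\|_2\le\tau\ \text{ and }\ T\xi\in K\}.
$$

Subsection 3.2 shows that, for a suitable $A$,

$$
\mathbb P(\mathcal E^c)\le C2^{-2rm},\qquad
\mathbb E\tau^4+\mathbb E\|\xi\|_2^4\le C(RN/n)^2. \tag{10}
$$

We always have $\hat\beta-\beta=\xi-\bar v$, whose norm is at most $\|\xi\|_2+\tau$. By (10) and the Cauchy–Schwarz inequality,

$$
\mathbb E\|\hat\beta-\beta\|_2^2\le CRN/n,\qquad
\mathbb E\big[\|\hat\beta-\beta\|_2^2\,\mathbf 1_{\mathcal E^c}\big]\le C2^{-rm}RN/n. \tag{11}
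$$

On $\mathcal E$ we have $\Phi(v)\le\Phi(\xi)+1/n=\|\beta\|_2^2+1/n$. Let $\Delta$ be the distance from $Tv$ to $K$ in the norm $\|\cdot\|_Z$. Expanding $\Phi(v)$ and using (8),

$$
\begin{aligned}
\|\xi-v\|_2^2
&\le2(\nu,Tv-T\xi)_Z-\kappa\Delta^2+1/n\\
&\le4\tau\|\nu\|_\omega+2\|\nu\|_Z\Delta-\kappa\Delta^2+1/n\\
&\le4\tau\|\nu\|_\omega+\|\nu\|_Z^2/\kappa+1/n .
\end{aligned}
$$

Moreover $\|\xi-\bar v\|_2\le\|\xi-v\|_2$ on $\mathcal E$, since $\xi$ lies in the ball onto which we project.

Let $\delta=(\log n)^{d-1}/n$, so that $N/n\le C2^m\delta$. Combining the last bound with (8)–(11) and $M\le C2^{9m/8}$ gives

$$
\mathbb E\|\hat\beta-\beta\|_2^2\le
CR^2\left[\min\left\{2^m\delta,\ \Gamma\delta^{1/2}2^{-(r-1/2)m}\right\}
+\frac{2^{(9/4-2r)m}}{n^{1-1/(8r)}}+\frac1n\right].
$$

Now sum over the blocks, of which there are boundedly many for each $m$. The two terms in the minimum agree when $2^m=(\Gamma^2/\delta)^{1/(2r+1)}$, and their common value is $\varepsilon_n(Y)^2$. The minimum decays geometrically on both sides of this point, so its sum is at most $C\varepsilon_n(Y)^2$.

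The second term sums to $O(n^{-11/16})$ if $r=1$, and to $O(n^{-1+1/(8r)})$ if $r\ge2$. The third sums to $O(n^{-1}\log n)$. By (5), the levels above $J$ contribute at most $CR^2(\log n)^{d-1}n^{-1+1/(6r-2)}$. Apart from the factor $R^2$, each of these is at most $Cn^{-2r/(2r+1)}\le C\varepsilon_n(Y)^2$. Parseval's identity gives the error estimate.

### 3.2 The empirical error

We now prove (10), using the following form of Talagrand's inequality, a consequence of Bousquet's theorem [7]. Let $\bar V$ be the mean of $n$ independent copies of a centred vector $V$ in a finite dimensional normed space. Suppose that $\|V\|\le b$, and that $\mathbb Ef(V)^2\le\varsigma^2$ for all linear functionals $f$ of norm at most one. Then, for $x>0$,

$$
\mathbb P\left\{\|\bar V\|>C\left(\mathbb E\|\bar V\|+\varsigma\sqrt{x/n}+bx/n\right)\right\}\le e^{-x}. \tag{12}
$$

Let $B=\max_Q|Q|^{-1}\int_Qp$, taken over the cells of the block, and put $\sigma^2=BN/n$. By (1), $1\le B\le CR$. For $u=\sum_{\lambda\in\Lambda}v_\lambda\psi_\lambda$, equivalence of norms on polynomials gives

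$$
\mathbb Eu(X_1)^2\le B\sum_Q|Q|\sup_Qu^2\le CB\|v\|_2^2. \tag{13}
$$

We apply (12) to $\xi$ in the norm $\|v\|_\Lambda=\max(\|v\|_2,\|Tv\|_*)$.

**The mean.** By (6) and (13), $\mathbb E\|\xi\|_2^2\le C\sigma^2$. Put $w=T\xi$. Each $w_z$ is a mean of independent centred variables which are bounded by $CN$ and have variance at most $CBN$. Integrating the scalar case of (12) and using (9),

$$
(\mathbb E|w_z|^q)^{1/q}\le C(\sigma\sqrt q+qN/n)\le C_1\sigma\sqrt q
\qquad\text{for }1\le q\le q_0=\lceil\log(eM)\rceil .
$$

For integers $q$ in this range, define

$$
U_q=\frac{\left(M^{-1}\sum_z|w_z|^q\right)^{1/q}}{2C_1\sigma\sqrt q}.
$$

Then $\mathbb EU_q^q\le2^{-q}$. Since $\max_qU_q\le1+\sum_qU_q^q$, we obtain $\mathbb E\max_qU_q\le2$.

Given $i$, take $q=\lceil\log(eM/i)\rceil$. Then $(M/i)^{1/q}\le e$, so $w_{(i)}\le2eC_1\sigma\sqrt q\,U_q$. By (7), $\|w\|_*\le C\sigma\max_qU_q$. Hence $\mathbb E\|\xi\|_\Lambda\le C\sigma$.

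**The fluctuation.** We claim that

$$
\|v\|_\Lambda\le C\sqrt{N/(m+1)}\,\|v\|_2 . \tag{14}
$$

As $N\ge m+1$, only $\|Tv\|_*$ needs attention. If $i\le M2^{-m/2}$, then $(Tv)_{(i)}\le C\sqrt N\|v\|_2$ by (6), while $\log(eM/i)\ge c(m+1)$. For larger $i$, again by (6),

$$
(Tv)_{(i)}\le\sqrt{M/i}\,\|Tv\|_Z\le C2^{-m/4}\sqrt N\,\|v\|_2 .
$$

Thus (7) proves (14).

By (14), a functional of norm one for $\|\cdot\|_\Lambda$ has Euclidean norm at most $C\sqrt{N/(m+1)}$. So (13) and (6) allow $\varsigma^2=CBN/(m+1)$ and $b=CN$ in (12). Using (9), we get

$$
\mathbb P\left\{\|\xi\|_\Lambda>C\sigma\left(1+\frac{x}{m+1}\right)\right\}\le e^{-x}.
$$

It follows that $\mathbb E\|\xi\|_2^4\le C\sigma^4$. Taking $x=2r(m+1)$ also shows that $\|\xi\|_\Lambda\le C_2\sigma$, except with probability at most $2^{-2rm}$.

**The threshold.** By (9), the largest expected cell count is $a=nB2^{-|\boldsymbol\ell|}\ge n^{5/32}$. The binomial Chernoff bounds give

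$$
\mathbb P(\hat B<B/2)\le e^{-a/8}\le C2^{-2rm},
\qquad
\mathbb P(\hat B>tB)\le n2^{-ta}\le C2^{-t}\quad(t\ge6).
$$

The second bound yields $\mathbb E\hat B^2\le CB^2$. Choose $A=\sqrt2\,C_2$. Then $\mathbb E\tau^4\le C\sigma^4$, and $\tau\ge C_2\sigma$ whenever $\hat B\ge B/2$. This proves (10).

### 3.3 The operation count

We count operations on real numbers at unit cost. Each data point contributes to $O((\log n)^d)$ empirical coefficients, and to one cell count in each of $O(\log n)$ blocks. This gives the cost of the pass through the data.

The function $\Phi$ is strongly convex with parameter $2$. Its gradient is

$$
\nabla\Phi(v)=2(v-\tilde\beta)+2\kappa T^*(Tv-P_KTv),
$$

where $P_K$ is the nearest point map onto $K$ and $T^*$ is the adjoint of $T$. By (9), $\kappa\ge c$, so by (6) the gradient has Lipschitz constant at most $L=C\kappa(m+1)^{d-1}$.

By Moreau's decomposition, $w\mapsto w-P_Kw$ is the proximal map of a sorted $\ell^1$ norm. It is computed exactly by a sort followed by $O(M)$ operations [6]. A gradient therefore costs $O(M(m+1)^{d-1})$ operations.

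A gradient step with step size $1/L$ multiplies $\Phi-\min\Phi$ by at most $1-2/L$. Since $\Phi(0)=\|\tilde\beta\|_2^2\le CN\le Cn$, accuracy $1/n$ is reached from $v=0$ in $O(L\log n)$ steps. All blocks together cost

$$
O\big(n^{1-1/(8r)}(\log n)^{2d}\big)=o(n).
$$

The storage is $O(n^{27/32}(\log n)^d)$. This completes the proof of Theorem 1. ∎

### 3.4 The lower bound

We construct a random density whose highest mixed derivative is a function of a Gaussian field. The function is chosen to be nearly extremal in the definition of $\Gamma_Y$. An accurate estimator would then reveal more about the field than the data contain.

Let $\Gamma=\Gamma_Y(n)$, and let $j$ be the least integer with

$$
2^{(2r+1)j}\ge A_1\,n\Gamma^2(\log n)^{1-d}. \tag{15}
$$

The constant $A_1=A_1(d,r)$ is chosen last. For $n$ large in terms of $A_1$, (2) gives $(2r+2)^{-1}\log_2n\le j\le\log_2n$. Until $A_1$ is chosen, no other constant depends on it.

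**A Gaussian field.** Let $\mathcal R$ be the set of dyadic boxes of volume $2^{-j}$. They have $S=\binom{j+d-1}{d-1}$ shapes. From now on $N$ denotes their number $2^jS$. Take independent standard normal variables $g=(g_Q)_{Q\in\mathcal R}$, and set

$$
F(x)=S^{-1/2}\sum_{Q\in\mathcal R}g_Q\mathbf 1_Q(x).
$$

Each $F(x)$ is standard normal, with density denoted by $\varphi$. The next lemma adapts the variance calculation of [5, Lemmas 2.3 and 2.4] to level sets and localises it to a box.

**Lemma 5** *Let $Q$ be a dyadic box of volume $2^{-m}$, let $|\theta|\le\mathbf 1_Q$, and let $\zeta^2\le j/2$. Then*

$$
\operatorname{Var}\int\theta\,\mathbf 1_{\{F>\zeta\}}\le C\varphi(\zeta)^2\,\frac{|Q|}{N}\,\big(1+(j-m)_+\big)^{d-1}.
$$

*Proof.* Let $\rho=\rho(x,y)\in[0,1]$ be the correlation of $F(x)$ and $F(y)$. By Plackett's identity [15], the covariance of $\mathbf 1_{\{F(x)>\zeta\}}$ and $\mathbf 1_{\{F(y)>\zeta\}}$ is

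$$
\int_0^\rho\frac{e^{-\zeta^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du
\le\frac\pi2\,\varphi(\zeta)^2\rho\,e^{\zeta^2\rho}.
$$

Fix $x\in Q$, and let $a_s$ be the number of leading binary digits shared by $x_s$ and $y_s$. The points $y$ with a given $\mathbf a$ have measure $2^{-|\mathbf a|-d}$, and

$$
S\rho=\#\{\mathbf k\le\mathbf a:|\mathbf k|=j\}.
$$

This vanishes if $|\mathbf a|<j$. If $|\mathbf a|=j+t$, it is at most $\binom{t+d-1}{d-1}\le(1+t)^{d-1}$. Since $d\ge2$,

$$
\rho\le\min\left\{1,\ \prod_{i=1}^{d-1}\frac{t+i}{j+i}\right\}\le\frac{t+1}{j+1},
$$

so $\zeta^2\rho\le(t+1)/2$. For $y\in Q$ there are at most $(1+t+(j-m)_+)^{d-1}$ possible $\mathbf a$ with $|\mathbf a|=j+t$. Consequently

$$
\int_Q\rho\,e^{\zeta^2\rho}\,dy\le\frac1N\sum_{t\ge0}\big(1+t+(j-m)_+\big)^{d-1}(1+t)^{d-1}\,2^{-t}e^{(t+1)/2}.
$$

As $e^{1/2}<2$, the sum is at most $C(1+(j-m)_+)^{d-1}$. Integrating over $x\in Q$ proves the lemma. ∎

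**The random density.** Put $i_0=\lfloor j/3\rfloor$. For $1\le i\le i_0$, define $\zeta_i$ by $\mathbb P(F(x)>\zeta_i)=2^{-i}$. The usual normal tail bounds give

$$
\zeta_i^2\le2i\log2\le j/2,\qquad \varphi(\zeta_i)\asymp2^{-i}\sqrt i .
$$

Let $\mathcal G$ be the event that $|\{F>\zeta_i\}|\le2^{1-i}$ for every $i\le i_0$. Lemma 5 with $Q=I^d$ and Chebyshev's inequality give

$$
\mathbb P(\mathcal G^c)\le Cj^22^{-j}. \tag{16}
$$

We next find $b_i\ge0$ such that $w=\sum_{i=1}^{i_0}b_i\mathbf 1_{(0,2^{1-i}]}$ satisfies

$$
\|w\|_Y\le1,\qquad \gamma:=\sum_ib_i\varphi(\zeta_i)=c_0\Gamma, \tag{17}
$$

with $c_0=c_0(d,r)>0$. Put $n'=2^{i_0-1}$. By (2), $\Gamma_Y(n')\ge c\Gamma$. So there is a nonnegative, nonincreasing, left continuous $f$ with $\|f\|_Y\le1$ and $\int f\omega_{n'}\ge c\Gamma$. Replace $f$ by its average on $(0,1/n']$. This keeps the integral and does not increase the norm.

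Let $w=f(2^{1-i})$ on $(2^{-i},2^{1-i}]$ for $i<i_0$, and let $w=f$ on $(0,1/n']$. Then $w$ has the required form, $w\le f$, and $w(t)\ge f(2t)$ for $t<1/2$. Therefore

$$
\tfrac12\int f\omega_{n'}\le\int w\,\omega_{n'}\le C\sum_ib_i2^{-i}\sqrt i\le C\gamma .
$$

Scaling the $b_i$ down if necessary gives (17).

Define

$$
\mu^\circ=\sum_{i=1}^{i_0}b_i\big(\mathbf 1_{\{F>\zeta_i\}}-2^{-i}\big),\qquad \mu=\mathbf 1_{\mathcal G}\,\mu^\circ .
$$

The level sets are nested, so on $\mathcal G$ the decreasing rearrangement of $\sum_ib_i\mathbf 1_{\{F>\zeta_i\}}$ is at most $w$. Also $\sum_ib_i2^{-i}\le\|w\|_{L^1}\le1$. Hence $\|\mu\|_Y\le2$ for every $g$.

In one variable, let $G_1$ integrate $r$ times from zero and then subtract the orthogonal projection onto $\mathbb V_0$. The operator $\partial^aG_1$ has a bounded kernel for $a<r$, and is the identity for $a=r$. For the tensor product $G=G_1^{\otimes d}$, each $D^\alpha G$ with $|\alpha|_\infty\le r$ is thus bounded on $L^1$, on $L^\infty$ and on finite measures. Hence

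$$
\|G\mu\|_{r,Y}\le C\|\mu\|_Y,\qquad \int G\mu=0,\qquad D^{(r,\dots,r)}G\mu=\mu . \tag{18}
$$

Take $c_1=c\min(R-1,1)\le1$ with $c$ small. By (1) and (18),

$$
p_g=1+c_1G\mu
$$

is a probability density with $p_g\ge1/2$ and $\|p_g\|_{r,Y}\le R$.

**Its coefficients.** Let $\beta_\lambda=(p_g-1,\psi_\lambda)_{L^2}$. This vanishes if the level of $\lambda$ has a zero entry. Otherwise (4) gives $\beta_\lambda=c_12^{-r|\lambda|}\int\theta_\lambda\mu$. Put

$$
\eta=c_1\gamma\,2^{-rj}N^{-1/2}.
$$

For $|\lambda|=m$, Lemma 5, (3) and Minkowski's inequality give

$$
\mathbb E\beta_\lambda^2\le C\eta^2\,2^{2r(j-m)}\big(1+(j-m)_+\big)^{d-1}. \tag{19}
$$

The same bound holds with $\mu^\circ$ in place of $\mu$.

The monomial $x^r$ is strictly closer to $\mathbb V_1$ than to $\mathbb V_0$. So, after a change of sign if necessary, some basis function $\psi$ of $\mathbb W_1$ has $\int x^r\psi>0$. Its companion then has $\int\theta>0$. For $Q\in\mathcal R$, let $\lambda(Q)$ index the tensor product of copies of this function scaled to $Q$. Then $|\lambda(Q)|=j+d$ and $\int\theta_{\lambda(Q)}=c_22^{-j/2}$, with $c_2>0$ fixed.

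Put $c_3=c_22^{-rd}$ and $y_Q=\beta_{\lambda(Q)}/(c_3\eta)$. For $x\in Q$ we have

$$
\mathbb E\big[g_Q\mathbf 1_{\{F(x)>\zeta\}}\big]=S^{-1/2}\varphi(\zeta).
$$

Thus $\mathbb E[g_Qy_Q]$ would equal $1$ if $\mu$ were replaced by $\mu^\circ$. By (19) and Hölder's inequality, the replacement changes it by at most $C\,\mathbb P(\mathcal G^c)^{1/4}$. For large $n$, (16) and (19) therefore give

$$
\mathbb E[g\cdot y]\ge\tfrac34N,\qquad \mathbb E\|y\|_2^2\le C_0N. \tag{20}
$$

**The information needed.** Draw $g$, and then draw the sample $\mathbf X$ from $p_g$. Suppose that an estimator satisfies

$$
\mathbb E\|\tilde p-p_g\|_{L^2}\le c_3\eta\sqrt N/8. \tag{21}
$$

Its scaled coefficients $\tilde y_Q=(\tilde p,\psi_{\lambda(Q)})_{L^2}/(c_3\eta)$ then satisfy $\mathbb E\|\tilde y-y\|_2\le\sqrt N/8$. Let $u$ be the projection of $\tilde y$ onto the ball of radius $8C_0\sqrt N$. By (20),

$$
\mathbb E\|u-y\|_2\le\frac{\sqrt N}8+\mathbb E\big(\|y\|_2-8C_0\sqrt N\big)_+\le\frac{\sqrt N}4,
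\qquad
\mathbb E\|u-y\|_2^2\le CN .
$$

Since $\mathbb E(\|g\|_2-\sqrt N)^2\le2$, it follows that for large $n$

$$
\mathbb E[g\cdot u]\ge\tfrac34N-\tfrac14N-C\sqrt N\ge\tfrac14N.
$$

The vector $u$ is a function of $\mathbf X$. Hence $\exp(t\,g\cdot u-t^2\|u\|_2^2/2)$ has mean one under the product of the marginal laws of $g$ and $\mathbf X$. The variational formula for relative entropy now bounds the mutual information:

$$
\mathcal I(g;\mathbf X)\ge\sup_{t>0}\big(t/4-32C_0^2t^2\big)N=c_4N. \tag{22}
$$

**The information available.** For an integer $t_0\ge1$, let $U$ be the list of integers $\lfloor\beta_\lambda/\eta\rfloor$ with $|\lambda|\le j-t_0$. An integer valued variable $V$ has Shannon entropy at most $C\log(2+\mathbb E|V|)$, by comparison with probabilities proportional to $(1+|k|)^{-2}$. The number of indices with $|\lambda|=m$ is at most

$$
CN2^{m-j}\big(1+(m-j)_+\big)^{d-1}. \tag{23}
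$$

By (19) and (23), the entropy of $U$ satisfies $H(U)\le CN\sum_{t\ge t_0}(1+t)2^{-t}$. Fix $t_0=t_0(d,r)$ so that $H(U)\le c_4N/2$.

Let $g'$ be a conditionally independent copy of $g$ given $U$. The coefficients of $p_g$ and $p_{g'}$ with $|\lambda|\le j-t_0$ differ by at most $\eta$. Using (19) and (23) for the others, and $2r>1$, we obtain

$$
\mathbb E\|p_g-p_{g'}\|_{L^2}^2\le CN\eta^2+4\sum_{|\lambda|>j-t_0}\mathbb E\beta_\lambda^2\le CN\eta^2 .
$$

As $p_{g'}\ge1/2$, the relative entropy of $p_g$ with respect to $p_{g'}$ is at most $2\|p_g-p_{g'}\|_{L^2}^2$. The chain rule and convexity of relative entropy give

$$
\mathcal I(g;\mathbf X)\le H(U)+\mathcal I(g;\mathbf X\mid U)\le\tfrac12c_4N+Cn\eta^2N .
$$

By (15) and (17), $n\eta^2\le C/A_1$. For a sufficiently large $A_1$ this contradicts (22), so (21) fails for every estimator. Finally, by the minimality of $j$,

$$
\eta\sqrt N=c_1c_0\Gamma\,2^{-rj}\ge c\,c_1\,\varepsilon_n(Y).
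$$

The worst case error is at least the average over $g$, which proves Theorem 2. ∎

### 3.5 Weighted series estimators

Problem 1 couples the coefficients within a block. The last result shows that, for $d\ge3$, even an ideal choice of basis functions cannot replace this coupling.

**Proposition 6** *For all large $n$ there is a density $p$ with $\|p\|_{r,L^1}\le2$ such that*

$$
\mathbb E\Big\|\sum_\lambda t_\lambda\tilde\beta_\lambda\psi_\lambda-p\Big\|_{L^2}^2
\ge c\,(\log n)^{(d-2)/(2r+1)}\,\varepsilon_n(L^1)^2
$$

*for every finitely supported family of nonrandom weights $t_\lambda$. Here $\tilde\beta_\lambda$ is the empirical coefficient at any level, and the weights may depend on $p$ and $n$.*

*Proof.* Choose $j$ with $2^j\le n^{1/(2r+1)}<2^{j+1}$, and define $\mathcal R$, $N$ and $\lambda(Q)$ as in Subsection 3.4. Let $\mu$ put mass $2^{-j}$ at each of $2^j$ independent uniform points. By (1) and (18), for small $c$ the function $p=1+cG\mu$ is a density with $p\ge1/2$ and $\|p\|_{r,L^1}\le2$.

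With probability at least $c$, a given $Q\in\mathcal R$ contains exactly one of the points, and $\theta_{\lambda(Q)}\ge c2^{j/2}$ at that point. In that case $\beta_{\lambda(Q)}^2\ge c2^{-(2r+1)j}\ge c/n$. Fix a configuration for which this holds for at least $cN$ boxes.

For each such $\lambda=\lambda(Q)$, the variance $V_\lambda$ of $\tilde\beta_\lambda$ is at least $1/(2n)$, because $p\ge1/2$ and $\int\psi_\lambda=0$. Therefore

$$
\inf_t\mathbb E(t\tilde\beta_\lambda-\beta_\lambda)^2=\frac{\beta_\lambda^2V_\lambda}{\beta_\lambda^2+V_\lambda}\ge\frac cn .
$$

The mean squared error is at least $cN/n\ge cn^{-2r/(2r+1)}(\log n)^{d-1}$. Since $\Gamma_{L^1}(n)=\sqrt{\log(en)}$, this is the stated bound. ∎
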